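# A One-Potential Proof of the Sublinear Classical and Quantum Bounds for General Matrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang, Chakrabarti and Wu showed that, for $q\in(1,2]$, an $n\times d$ matrix game between the $\ell_q$ ball and the simplex can be solved to constant accuracy with $\tilde O(n+d)$ classical or $\tilde O(\sqrt n+\sqrt d)$ quantum queries, and that both bounds are tight. We give a short proof of their full theorem. Both upper bounds follow from the one-step drift of a single potential, with no clipping, regret theorem or martingale tail bound. Both lower bounds follow by comparing one coordinate of the output with $4/5$. The argument also improves the term $p^{3.5}\sqrt d/\epsilon^7$ in their quantum bound to $p^2\sqrt d/\epsilon^5$, where $p$ is conjugate to $q$ and $\epsilon$ is the error.

## 1 Introduction

**Motivations.** Let $q\in(1,2]$ and $\frac1p+\frac1q=1$. Let $A\in\mathbb R^{n\times d}$ have rows $A_1,\dots,A_n$ in the unit $\ell_p$ ball $\mathbb B_p^d$. The *$\ell_q$-$\ell_1$ matrix game* has value
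$$\sigma:=\max_{x\in\mathbb B_q^d}\ \min_{\mathbf p\in\Delta_n}\mathbf p^\top Ax=\max_{x\in\mathbb B_q^d}\ \min_{i\in[n]}A_ix,$$
where $\Delta_n$ is the probability simplex. An *$\epsilon$-solution* is a point $\bar x\in\mathbb B_q^d$ with $\min_iA_i\bar x\ge\sigma-\epsilon$. Maximum-margin classification and the approximate Carathéodory problem both have this form.

Li, Wang, Chakrabarti and Wu [LWCW21] proved that an $\epsilon$-solution can be found from a small part of $A$. Their proof imports a regret bound for $p$-norm gradient descent and four lemmas of Clarkson, Hazan and Woodruff [CHW12], two of which are martingale tail bounds. It then repeats the error analysis for the quantum algorithm, and its lower bound rests on the monotonicity of two auxiliary functions of $q$. We show that all of these steps can be avoided.

**Contributions.** We keep the models of [LWCW21].

*Input model.* A classical query returns one entry $A_{ij}$. A quantum query applies the unitary $|i,j,y\rangle\mapsto|i,j,y\oplus A_{ij}\rangle$. Arithmetic on entries, including powers and controlled rotations, is exact and has unit cost.

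*Output model.* The classical algorithm writes out $\bar x$. The quantum algorithm returns a short classical list, from which any coordinate of $\bar x$ can be computed with $\tilde O(p/\epsilon^2)$ queries.

**Theorem 1 (Main Theorem).** *Let $n,d\ge2$ and $0<\epsilon<1$. An $\epsilon$-solution can be found with probability at least $2/3$ using*

- *$O\big(\frac{(n+d)(p+\log n)}{\epsilon^2}\big)$ classical queries (Theorem 2); or*
- *$\tilde O\big(\frac{p^2\sqrt n}{\epsilon^4}+\frac{p^2\sqrt d}{\epsilon^5}\big)$ quantum queries (Theorem 3).*

*For $p=\Omega(\frac{\log d}{\epsilon})$, these bounds can be replaced (Lemma 1) by*

- *$O\big(\frac{(n+d)(\epsilon^{-1}\log d+\log n)}{\epsilon^2}\big)$ classical queries; or*
- *$\tilde O\big(\frac{\sqrt n}{\epsilon^6}+\frac{\sqrt d}{\epsilon^7}\big)$ quantum queries.*

*For $\epsilon<1/20$, every algorithm needs $\Omega(n+d)$ classical or $\Omega(\sqrt n+\sqrt d)$ quantum queries (Theorem 4).*

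This implies the main theorem of [LWCW21]. There the two $\sqrt d$ terms are $p^{3.5}\sqrt d/\epsilon^7$ and $\sqrt d/\epsilon^{10.5}$, and the lower bounds assume $\epsilon<0.04$. Three observations shorten the proof.

- **A reciprocal inequality replaces concentration.** We update the row weights with $\phi(u)=1+u+u^2/2$. For every real $u$,
$$\phi(u)\ge\tfrac12\qquad\text{and}\qquad\phi(u)\phi(-u)=1+u^4/4\ge1.\tag{1}$$
Hence the first two moments of a payoff estimate control both a weight and its reciprocal, however large the estimate may be. We put both in one potential.
- **One algorithm serves both models.** Each round needs two samples and one approximate norm. The quantum algorithm supplies these faster and needs no convergence analysis of its own.
- **One coordinate reveals a hidden bit.** The lower bounds need neither the exact value of the planted game nor the position of the planted entry. The hard instances do not depend on $q$.

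The classical upper bound uses only Taylor's formula and the inequalities of Hölder, Jensen and Markov. The remaining parts also use four standard facts about search, stated in Section 2.

**Related work.** Sampling a row and a column per round, and following a potential whose first-order changes cancel, goes back to Grigoriadis and Khachiyan [GK95] for $\ell_1$-$\ell_1$ games. Our algorithm is a variant of the one in [CHW12], which treats $q=2$ using importance sampling, a quadratic multiplier and clipping. The extension of that sampling rule to general $q$ is from [LWCW21]. Carmon, Jin, Sidford and Tian [CJST19, CJST20] analyze the case $q=2$ in expectation, using local-norm mirror descent with clipping. For recent work on experts with heavy-tailed losses, see [MEH25, SI26].

Several other ingredients are borrowed. Inequality (1) underlies Catoni's mean estimator [Cat12]. Our reciprocal weights play the role of the auxiliary sequence of Nemirovski, Juditsky, Lan and Shapiro [NJLS09]. The primal step is that of the $p$-norm perceptron [GLS01, Gen03]. It applies the power map to the sum of the sampled rows, whereas the update printed in [LWCW21] applies it to each row. On the quantum side, recomputing weights from a classical history follows [LCW19, vAG19, LWCW21], and the sampling subroutine is Grover's state preparation [Gro00]. Our contribution is the short argument that combines these ideas.

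## 2 Preliminaries and Notations

**Preliminaries for quantum computing.** We use the following published results. In (F2) and (F3), $U$ is a unitary with
$$U|0\rangle=\sqrt a\,|\psi\rangle|1\rangle+\sqrt{1-a}\,|\psi'\rangle|0\rangle,$$
where $\psi,\psi'$ are unit vectors and $a>0$ is unknown.

- **(F1) Maximum finding** [DH96]. An index maximizing $f:[m]\to\mathbb R$ can be found with probability at least $1/2$ using $O(\sqrt m)$ quantum evaluations of $f$.
- **(F2) Amplitude amplification** [BHMT02, Theorem 3 and Eq. (8)]. There is a procedure that uses $U^{\pm1}$ an expected $O(1/\sqrt a)$ times and, whenever it halts, returns a computational-basis measurement of $|\psi\rangle$.
- **(F3) Amplitude estimation** [BHMT02, Theorem 12]. For any integer $K\ge1$, one can use $U^{\pm1}$ $O(K)$ times to obtain $\tilde a$ such that $|\tilde a-a|\le2\pi\sqrt a/K+\pi^2/K^2$ with probability at least $8/\pi^2$.
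- **(F4) Search lower bound.** Suppose $b\in\{0,1\}^m$ has at most one nonzero bit. Deciding whether $b=0$ with success probability $2/3$ takes $\Omega(m)$ classical queries and $\Omega(\sqrt m)$ quantum queries [BBBV97].

**Reduction for large $p$.** A rescaling caps the exponent.

**Lemma 1.** *Let $r=\max\{2,\,2\epsilon^{-1}\ln d\}$, with conjugate exponent $r'$. If $p>r$, then finding an $\epsilon$-solution reduces, query for query, to finding an $\epsilon/2$-solution of an $\ell_{r'}$-$\ell_1$ game of the same size.*

*Proof.* Put $c=d^{1/p-1/r}\ge e^{-\epsilon/2}\ge1-\epsilon/2$. For $v\in\mathbb R^d$, the usual comparison of norms gives
$$c\|v\|_r\le\|v\|_p,\qquad c\|v\|_q\le\|v\|_{r'}\le\|v\|_q.$$
So $cA$ has rows in $\mathbb B_r^d$, and its value over $\mathbb B_{r'}^d\supseteq\mathbb B_q^d$ is at least $c\sigma$. Let $x$ be an $\epsilon/2$-solution of that game. Then $cx\in\mathbb B_q^d$, and since $0\le\sigma\le1$, every $i$ satisfies $A_i(cx)\ge c\sigma-\epsilon/2\ge\sigma-\epsilon$. ∎

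**Notations.** We write $v(j)$ for the $j$th coordinate of $v$. The symbol $\tilde O$ hides polylogarithmic factors in $n,d,p,1/\epsilon$. In Sections 3 and 4 we give $A$ an extra zero column, indexed by $0$, with basis vector $e_0$. Deleting coordinate $0$ from a vector changes no payoff and does not increase its norm, so the game is unaffected.

## 3 A Sublinear Classical Algorithm via One Potential

> **Algorithm 1.** Set $\eta=\epsilon/28$, $\;T=\lceil(p+2\ln n)/\eta^2\rceil$, $\;s_0=p\,e_0$ and $w_0=(1,\dots,1)\in\mathbb R^n$.
>
> For $t=0,\dots,T-1$:
>
> 1. Obtain any $N_t>0$ such that $\rho_t:=N_t^p/\|s_t\|_p^p$ lies in $[1,1+\eta]$.
> 2. Draw $i_t=i$ with probability $w_t(i)/\|w_t\|_1$, and $j_t=j$ with probability $|s_t(j)|^p/\|s_t\|_p^p$.
> 3. Set $s_{t+1}=s_t+\eta A_{i_t}$.
> 4. For $k\in[n]$, set $w_{t+1}(k)=w_t(k)\,\phi(-u_t(k))$, where $u_t(k)=\eta N_tA_{kj_t}/s_t(j_t)$.
>
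> Return $\bar x=\frac1T\sum_{t<T}x_t$, where $x_t(j)=\operatorname{sgn}(s_t(j))\,|s_t(j)/N_t|^{p-1}$.

Classically one takes $N_t=\|s_t\|_p$. The slack in Step 1 is there for Section 4.

Since $(p-1)q=p$, we have $\|x_t\|_q^q=1/\rho_t\le1$. Thus $\|\bar x\|_q\le1$, and $|A_kx_t|\le1$ for all $k$. Define
$$\bar a=\frac1T\sum_{t<T}A_{i_t},\qquad G=\|\bar a\|_p-\min_kA_k\bar x.$$
For an optimal point $x^*$ we have $\|\bar a\|_p\ge\bar a\,x^*\ge\sigma$. Therefore
$$G\ge\sigma-\min_kA_k\bar x\ge0.\tag{2}$$

**Theorem 2.** *For any rule, possibly randomized, for choosing $N_t$ in Step 1, we have $G\le\epsilon$ with probability at least $3/4$. In that event $\bar x$ is an $\epsilon$-solution. With $N_t=\|s_t\|_p$, the algorithm uses $O((n+d)(p+\log n)/\epsilon^2)$ queries and time.*

The proof needs one estimate for each player. Let $\mathbb E_t$ denote expectation conditioned on everything before Step 2 of round $t$. In the proofs of the two lemmas we drop the subscript $t$.

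**Lemma 2.** *For every $k$, $\;\|s_t+\eta A_k\|_p\le\|s_t\|_p+\eta A_kx_t+2\eta^2$.*

*Proof.* Let $h(\lambda)=\|s+\lambda A_k\|_p$. Coordinate $0$ of $s+\lambda A_k$ equals $p$, so $h\ge p$. As $p\ge2$, the function $h$ is twice continuously differentiable, and
$$h^{p-1}h''\le\frac{(h^p)''}{p}=(p-1)\sum_j|s(j)+\lambda A_{kj}|^{p-2}A_{kj}^2\le(p-1)\,h^{p-2}\|A_k\|_p^2.$$
The first step adds $(p-1)h^{p-2}(h')^2\ge0$, and the last is Hölder's inequality. Hence $h''\le(p-1)/h\le1$. Also $h'(0)=\rho^{1/q}A_kx\le A_kx+\eta$. Taylor's formula gives $h(\eta)\le h(0)+\eta A_kx+\eta^2+\eta^2/2$. ∎

**Lemma 3.** *For every $k$ and either sign, $\;\mathbb E_t\,\phi(\pm u_t(k))\le1\pm\eta A_kx_t+2\eta^2$.*

*Proof.* Summing over those $j$ with $s(j)\ne0$,
$$\mathbb E\,u(k)=\sum_j\frac{|s(j)|^p}{\|s\|_p^p}\cdot\frac{\eta NA_{kj}}{s(j)}=\rho\,\eta A_kx,\qquad \mathbb E\,|u(k)|^p=\rho\,\eta^p\sum_j|A_{kj}|^p\le2\eta^p.$$
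So $\mathbb E\,u(k)$ is within $\eta^2$ of $\eta A_kx$. By Jensen's inequality, $\mathbb E[u(k)^2]\le(2\eta^p)^{2/p}\le2\eta^2$. Substitute both bounds into $\phi(\pm u)=1\pm u+u^2/2$. ∎

*Proof of Theorem 2.* For the analysis only, define
$$z_t(k)=\frac{\exp\big(-\eta\sum_{\tau<t}A_kx_\tau\big)}{w_t(k)},\qquad \Psi_t=\|s_t\|_p+\ln\|w_t\|_1+\ln\|z_t\|_1.$$
These random variables are bounded, because each $s_t$ has finitely many possible values and $\phi\ge1/2$. By (1),
$$z_{t+1}(k)\le z_t(k)\,e^{-\eta A_kx_t}\,\phi(u_t(k)).$$
Let $g_t=\sum_k\frac{w_t(k)}{\|w_t\|_1}A_kx_t$ be the current expected payoff. Lemmas 2 and 3, together with $1+y\le e^y$, give
$$\begin{aligned}
\mathbb E_t\|s_{t+1}\|_p&\le\|s_t\|_p+\eta g_t+2\eta^2,\\
\mathbb E_t\|w_{t+1}\|_1&\le\|w_t\|_1\,(1-\eta g_t+2\eta^2)\le\|w_t\|_1\,e^{-\eta g_t+2\eta^2},\\
\mathbb E_t\|z_{t+1}\|_1&\le\|z_t\|_1\,e^{2\eta^2}.
\end{aligned}$$
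Take logarithms in the last two lines, apply Jensen's inequality, and add all three. The payoff $g_t$ cancels, leaving $\mathbb E_t\Psi_{t+1}\le\Psi_t+6\eta^2$. Since $\Psi_0=p+2\ln n\le\eta^2T$, we obtain
$$\mathbb E\,\Psi_T\le7\eta^2T.$$

In the other direction, $\|s_T\|_p\ge\eta T\|\bar a\|_p$, and for every $k$,
$$\|w_T\|_1\|z_T\|_1\ge w_T(k)\,z_T(k)=e^{-\eta TA_k\bar x}.$$
Thus $\Psi_T\ge\eta TG$, and so $\mathbb E\,G\le7\eta=\epsilon/4$. Markov's inequality and (2) give the first two claims. Finally, a classical round reads one row and one column and takes $O(n+d)$ time. ∎

## 4 A Sublinear Quantum Algorithm via the Same Potential

We run Algorithm 1 without writing down $s_t$ or $w_t$. Steps 1 and 2 use the following standard subroutine, whose proof we include.

**Lemma 4.** *Let $f:[m]\to[0,\infty)$ be nonzero and available by quantum evaluation, and let $\eta,\delta\in(0,1/2)$.*

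*(a) With $O(\sqrt m\log(1/\delta))$ evaluations, one can sample from a distribution within total variation distance $\delta$ of $f/\|f\|_1$.*

*(b) With $O(\eta^{-1}\sqrt m\log(1/\delta))$ evaluations, one can compute a number that lies in $[\|f\|_1,(1+\eta)\|f\|_1]$ with probability at least $1-\delta$.*

*Proof.* Repeating (F1) $O(\log(1/\delta))$ times finds $M=\max f$, except with probability $\delta/2$. Two evaluations of $f$ and a controlled rotation then prepare
$$\frac1{\sqrt m}\sum_k|k\rangle\Big(\sqrt{f(k)/M}\,|1\rangle+\sqrt{1-f(k)/M}\,|0\rangle\Big).$$
The last qubit is $1$ with probability $a=\|f\|_1/(mM)\ge1/m$. Conditioned on this outcome, the first register has distribution $f/\|f\|_1$.

For (a), stop (F2) after $C\sqrt m$ uses. For a large enough constant $C$, it halts by then with probability at least $1/2$. So $O(\log(1/\delta))$ attempts yield a sample, except with probability $\delta/2$.

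For (b), use (F3) with $K=\lceil21\sqrt m/\eta\rceil$. Its relative error bound is at most $2\pi\eta/21+(\pi\eta/21)^2\le\eta/3$. The median $\tilde a$ of $O(\log(1/\delta))$ runs meets this bound, except with probability $\delta/2$. Return $mM\tilde a/(1-\eta/3)$, and note that $(1+\eta/3)/(1-\eta/3)\le1+\eta$. ∎

**Theorem 3.** *With $\tilde O\big(\frac{p^2\sqrt n}{\epsilon^4}+\frac{p^2\sqrt d}{\epsilon^5}\big)$ quantum queries, one can produce a list $(i_t,N_t)_{t<T}$ such that, with probability at least $2/3$, we have $G\le\epsilon$ and $\bar x$ is an $\epsilon$-solution. Any coordinate of $\bar x$ can be computed from the list with $T$ classical queries.*

*Proof.* After round $\tau$, store $i_\tau$, $j_\tau$, $N_\tau$ and $c_\tau=\eta N_\tau/s_\tau(j_\tau)$. The formulas
$$s_t(j)=s_0(j)+\eta\sum_{\tau<t}A_{i_\tau j},\qquad w_t(k)=\prod_{\tau<t}\phi(-c_\tau A_{kj_\tau})$$
evaluate either vector in superposition with $O(T)$ queries.

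Set $\delta=1/(36T)$. For Step 1, apply Lemma 4(b) to $f(j)=|s_t(j)|^p$ and take the result as $N_t^p$. For Step 2, apply Lemma 4(a) to this $f$ and to $w_t$. If a failed call makes a later operation undefined, stop with an arbitrary output. The total number of queries is
$$O\big(T^2(\sqrt n+\sqrt d/\eta)\log T\big),$$
which is the stated bound.

Compare this run with an ideal one, in which the samples are exact and any out-of-range $N_t$ is replaced by $\|s_t\|_p$. Theorem 2 applies to the ideal run. While the two histories agree, each of the $3T$ calls can be coupled to its ideal version with disagreement probability at most $\delta$. So the success probability is at least $3/4-3T\delta=2/3$.

Finally, the list and the entries $A_{i_0j},\dots,A_{i_{T-1}j}$ determine every $x_t(j)$, and hence $\bar x(j)$. ∎

Applying Theorems 2 and 3 after Lemma 1 replaces $p$ by $\min\{p,r\}=O(\epsilon^{-1}\log d)$. This proves all the upper bounds in Theorem 1.

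## 5 Applications

The potential bounds the whole duality gap $G$, so the approximate Carathéodory application of [LWCW21] follows directly. The formulation of that problem as a game is from [MPVW17].

**Corollary 1.** *Suppose we have entry access to $v_1,\dots,v_n\in\mathbb B_p^d$ and to a point $v$ in their convex hull. Within the query bound of Theorem 2 or Theorem 3, one can find $T=O((p+\log n)/\epsilon^2)$ indices such that $\|\frac1T\sum_tv_{i_t}-v\|_p\le\epsilon$ with probability at least $2/3$.*

*Proof.* Run the algorithm with rows $A_i=(v_i-v)/2$ and error $\epsilon/2$. Some convex combination of these rows is zero, so $\min_kA_k\bar x\le0$. On success, the distance in question is $2\|\bar a\|_p\le2G\le\epsilon$. ∎

## 6 Classical and Quantum Lower Bounds

We show that producing even one coordinate of a solution is hard. The bound therefore covers explicit outputs, and also succinct outputs when the cost of reading one coordinate is counted.

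**Theorem 4.** *Let $q\in(1,2]$ and $0<\epsilon<1/20$. An algorithm that outputs the first coordinate of some $\epsilon$-solution with probability at least $2/3$ needs $\Omega(n+d)$ classical or $\Omega(\sqrt n+\sqrt d)$ quantum queries.*

*Proof.* Let $b$ be a bit string with at most one nonzero bit. We encode $b$ in a matrix in two ways, so that every $\epsilon$-solution satisfies
$$\bar x(1)>\tfrac45\iff b=0.\tag{3}$$
In both encodings the rows have $\ell_1$ norm at most $1$, so they lie in $\mathbb B_p^d$.

*Rows.* For $b\in\{0,1\}^n$, let $A_i=(1-2b_i,0,\dots,0)$.

- If $b=0$, then $\sigma=1$, so $\bar x(1)\ge1-\epsilon>4/5$.
- If $b_i=1$, then $-\bar x(1)=A_i\bar x\ge\sigma-\epsilon\ge-\epsilon$, so $\bar x(1)\le\epsilon$.

*Columns.* For $b\in\{0,1\}^{d-1}$, let every row be $(\frac14,\frac34b_1,\dots,\frac34b_{d-1})$.

- If $b=0$, then $\sigma=1/4$, so $\bar x(1)\ge1-4\epsilon>4/5$.
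- If $b\ne0$, then $\sigma\ge3/4$. Suppose $\bar x(1)>4/5$. Since $\|\bar x\|_2\le\|\bar x\|_q\le1$, every other coordinate is below $3/5$. Then $A_1\bar x<\frac14+\frac34\cdot\frac35=\frac34-\frac1{20}<\sigma-\epsilon$, a contradiction.

This proves (3). A query to $A$ can be simulated with at most two queries to $b$. Using the encoding with the longer string, (F4) applies with $m=\max\{n,d-1\}$ and gives both bounds. ∎

This completes the proof of Theorem 1.

## 7 Conclusions

The classical and quantum upper bounds for $\ell_q$-$\ell_1$ games both come from the inequality $\mathbb E_t\Psi_{t+1}\le\Psi_t+6\eta^2$, and the lower bounds come from a threshold test on one coordinate. The proof suggests two questions.

- The extra factor $1/\epsilon$ in the $\sqrt d$ term comes only from estimating $N_t$. Can it be removed without lengthening the argument?
- One factor of $T$ comes from recomputing $s_t$ and $w_t$. Can the dynamic sampling methods developed for $\ell_1$-$\ell_1$ games [BGJST23] reduce it here?
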